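# A Pigeonhole Proof of the Matching Theorem for Constrained Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Xu proved that any two bases of a finite constrained independence system have a perfect matching in which matched elements are equal or form a circuit. Their proof invokes the König–Hall theorem. We give a short proof from the definitions: the elements of one base take turns displacing each other from the elements of the other, and the pigeonhole principle shows that this must stop. The proof uses no induction, case distinction or alternating path. We also show that the theorem contains the marriage theorem for bipartite graphs with sides of equal size, and we recover the matching theorems for triangulations of a planar point set with no three points collinear.

## 1 Introduction

Constrained independence systems were introduced by Cheng and Xu [CX95] as an abstract model for the triangulations of a planar point set. Their main result is a matching theorem for bases, from which they derive lower bounds for the minimum weight triangulation. An extension to general independence systems appears in [AAC+96]. In the language of graphs, the theorem is a case of Berge's maximum stable set lemma (see [LM11]).

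The proof in [CX95] verifies Hall's condition and leaves the existence of the matching to the König–Hall theorem [Hal35]. That citation carries the difficulty: we show that the matching theorem implies the marriage theorem for sides of equal size. The proof to improve on is therefore the verification in [CX95] followed by a shortest proof of the marriage theorem.

We keep the verification and then produce the matching directly. Each unmatched element takes the next partner on a fixed cyclic list, even if that partner is already taken. A repeated state of this process would violate Hall's condition, so the process ends. The process is known from cuckoo hashing, and the final count is known from auction algorithms. Our contribution is to observe that together they give a complete proof, with no prices, labels or extremal choices.

Section 2 gives the definitions, with the proof in Section 2.1 and the connection to the marriage theorem in Section 2.2. Section 3 treats triangulations. Section 4 compares the proof with earlier ones and credits its ingredients.

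## 2 Constrained independence system

An *independence system* $(E,\mathcal J)$ consists of a finite set $E$ and a nonempty family $\mathcal J$ of subsets of $E$ that is closed under taking subsets. Members of $\mathcal J$ are *independent*, and the other subsets of $E$ are *dependent*. A *base* is a maximal independent set, and a *circuit* is a minimal dependent set. The system is *constrained* if the following hold.

**Condition (1).** Whenever $X,Y\in\mathcal J$ and $|X|=|Y|+1$, some $e\in E-Y$ has $Y\cup\{e\}\in\mathcal J$.

**Condition (2).** Every circuit has exactly two elements.

**Fact.** *Under condition (1), no independent set is larger than a base. In particular, all bases have the same size.*

Indeed, a larger independent set has a subset with exactly one more element than the base, and condition (1) would then extend the base. $\square$

### 2.1 A matching theorem

**Theorem 1** ([CX95]). *Let $B$ and $B'$ be bases of a constrained independence system. There is a bijection $g:B\to B'$ such that, for every $e\in B$, either $g(e)=e$ or $\{e,g(e)\}$ is a circuit.*

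**Proof.** Call the elements of $B$ *players* and those of $B'$ *chairs*. The *list* of a player $e$ consists of the chairs that equal $e$ or form a circuit with $e$. For $X\subseteq B$, let $N(X)$ be the union of the lists of the players in $X$.

*Step 1.* The independent sets $X$ and $B'-N(X)$ are disjoint. Their union is independent too, since a circuit in it would be a pair with one element in each set, contrary to the definition of $N(X)$. By the Fact, the union has at most $|B'|$ elements, so

$$|N(X)|\ge |X|\qquad\text{for all }X\subseteq B. \tag{$*$}$$

In particular, no list is empty.

*Step 2.* Arrange each list in a circle, with a pointer at one of its chairs. At first all players stand. As long as some player is standing, choose one and let it *move*: it advances its pointer one place and sits on the chair indicated, whose previous occupant, if any, stands up. If this stops, the seating is an injection $B\to B'$ that respects the lists, and it is a bijection because $|B|=|B'|$.

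Suppose it never stops. Then some state (seating and pointers) occurs at two times $s<t$. Let $X$ be the set of players who move in between. Their pointers return to where they were, so each of them goes round its whole list. Hence at time $t$ every chair in $N(X)$ is occupied by a member of $X$, namely the last player to take it. But the first player to move after time $s$ belongs to $X$ and is standing at time $s$, hence also at time $t$. Thus $|N(X)|<|X|$, contradicting $(*)$. $\square$

**Remark.** Step 2 uses only finiteness and $(*)$. It gives an injective choice from any finite family of finite lists satisfying $(*)$, which is Hall's theorem.

**Remark.** The same proof covers an arbitrary independence system, with $B$ any independent set and $B'$ an independent set of maximum size. Put a chair on the list of $e$ if it equals $e$ or lies in a common circuit with $e$. A circuit in $X\cup(B'-N(X))$ would again meet both parts, so $(*)$ holds, and Step 2 gives an injection $B\to B'$ that respects these lists.

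### 2.2 Relation to the marriage theorem

One might hope that condition (1) makes Theorem 1 easier than the marriage theorem. The following construction shows that it does not. It is not needed for the proof above.

**Theorem 2.** *Let $H$ be a bipartite graph with sides $P$ and $Q$, where $|P|=|Q|=n$, and suppose that every $X\subseteq P$ has at least $|X|$ neighbours. There is a constrained independence system in which $P$ and $Q$ are bases and the circuits contained in $P\cup Q$ are exactly the edges of $H$. Thus Theorem 1 for this system asserts that $H$ has a perfect matching.*

**Proof.** A stable set $I$ of $H$ misses the neighbours of $I\cap P$, so $|I\cap Q|\le n-|I\cap P|$, that is, $|I|\le n$. For each maximal stable set $I$, take a set $D_I$ of $n-|I|$ new elements, with the sets $D_I$ pairwise disjoint. Let $E$ consist of $P$, $Q$ and all new elements. Declare a set independent if it lies in some $I\cup D_I$.

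The bases are the sets $I\cup D_I$. They all have size $n$, so condition (1) holds. They include $P$ and $Q$, and a subset of $P\cup Q$ is independent exactly when it is stable.

For condition (2), note that every singleton is independent, and let $Z$ be a set all of whose pairs are independent. If $Z$ contains an element of some $D_I$, then $Z\subseteq I\cup D_I$, because no other base contains that element. Otherwise $Z$ is a stable set of $H$. In both cases $Z$ is independent, so every circuit is a pair. $\square$

## 3 Applications in triangulations

Let $S$ be a finite set of at least three points in the plane, no three collinear. A triangulation of $S$ is a maximal set of pairwise non-crossing segments joining points of $S$. These segments are its *edges*, and they divide the convex hull of $S$ into its *triangles*. Both results below are from [CX95]; see also [AAC+96].

**Corollary 1.** *For any two triangulations of $S$, there is a bijection between their edge sets such that corresponding edges are equal or cross.*

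**Proof.** Call a set of segments with endpoints in $S$ independent if no two of them cross. The circuits are the crossing pairs, and the bases are the triangulations. By Euler's formula every base has $3|S|-3-h$ elements, where $h$ is the number of edges of the convex hull. Every smaller independent set can therefore be extended, which gives condition (1). Apply Theorem 1. $\square$

For triangles, Step 1 is replaced by the angle count of [CX95].

**Theorem 3.** *Let $T_1$ and $T_2$ be the sets of triangles of two triangulations of $S$. There is a bijection between $T_1$ and $T_2$ such that corresponding triangles share both a vertex and an interior point.*

**Proof.** Let the list of $\Delta\in T_1$ consist of the triangles of $T_2$ that share a vertex and an interior point with $\Delta$. Let $X\subseteq T_1$, and let $x$ be a vertex of some $\Delta\in X$. A ray from $x$ into the interior of $\Delta$, unless it follows an edge of the second triangulation, starts inside a triangle of $T_2$ with vertex $x$. That triangle is on the list of $\Delta$.

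So, apart from finitely many directions, the angles at $x$ of the triangles in $X$ are covered by the angles at $x$ of the triangles in $N(X)$. The former angles do not overlap. Summing over $x$ gives $\pi|X|\le\pi|N(X)|$, which is $(*)$. Step 2 now gives an injection $T_1\to T_2$ that respects the lists. By symmetry $|T_2|\le|T_1|$, so it is a bijection. $\square$

## 4 Conclusion and related work

Step 1 is the argument of [CX95], and any derivation of Theorem 1 from Hall's or König's theorem needs it or a similar translation. The simplification lies in Step 2. The standard short alternatives require the following.

- Halmos and Vaughan [HV50] use induction, distinguish whether a tight proper subset exists, and establish Hall's condition for three smaller instances.
- Rado [Rad67] shrinks the lists while preserving Hall's condition. He shows that they become singletons by a count on the union and intersection of two violating sets.
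- Rizzi [Riz00] takes a minimal counterexample to König's theorem, sets aside paths and cycles, and compares maximum matchings of subgraphs at a vertex of degree at least three.
- De Caen [dC88] and, recently, Sebő [Seb26, Section 1.3] use induction on the graph, an exchange along an alternating path in the union of two maximum matchings, and a parity argument.
- The augmenting path proof builds the set reachable by alternating paths and shows that the matching can be switched along such a path.

Step 2 has one rule and one application of the pigeonhole principle. It never changes the instance, and it uses $(*)$ only to see that the lists are nonempty and in the final contradiction. This is the sense in which we regard it as simpler.

The ingredients have a history. Displacing an occupant is the insertion procedure of cuckoo hashing [PR04]. The cyclic rule is used in implementations, where long runs are simply aborted [HWWL24, Section 2.2]. That a pointer makes a full turn between two occurrences of a state is a standard observation about rotor-routing [HLM+08].

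The closest earlier argument is Bertsekas's termination proof for the auction algorithm [Ber92]. There, the persons who bid forever eventually hold all objects available to them while one of them remains unassigned, which is our final count. That proof needs prices, a bidding rule and a divergence argument to show that all those objects keep receiving bids. Khosla and Anand [KA16] use distance labels to prove termination of a related process when an assignment exists. With cyclic lists, neither device is needed. We know of no earlier proof of the matching theorem or the marriage theorem in this form, although so short an argument may be folklore.

The gain is in the proof only. It bounds the number of moves by the number of states, which can be exponential, and we make no claim that the process is an efficient algorithm.

## References

[AAC+96] O. Aichholzer, F. Aurenhammer, S.-W. Cheng, N. Katoh, G. Rote, M. Taschwer, and Y.-F. Xu, *Triangulations intersect nicely*, Discrete Comput. Geom., 16 (1996), pp. 339–359.

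[Ber92] D. P. Bertsekas, *Auction algorithms for network flow problems: a tutorial introduction*, Comput. Optim. Appl., 1 (1992), pp. 7–66.

[CX95] S.-W. Cheng and Y.-F. Xu, *Constrained independence system and triangulations of planar point sets*, in Computing and Combinatorics (COCOON 1995), Springer, 1995, doi:10.1007/BFb0030818.

[dC88] D. de Caen, *On a theorem of König on bipartite graphs*, J. Combin. Inform. System Sci., 13 (1988), p. 127.

[Hal35] P. Hall, *On representatives of subsets*, J. London Math. Soc., 10 (1935), pp. 26–30.

[HLM+08] A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp, and D. B. Wilson, *Chip-firing and rotor-routing on directed graphs*, arXiv:0801.3306, 2008.

[HV50] P. R. Halmos and H. E. Vaughan, *The marriage problem*, Amer. J. Math., 72 (1950), pp. 214–215.

[HWWL24] S. Hegeman, D. Wöltgens, A. Wijs, and A. Laarman, *Compact parallel hash tables on the GPU*, arXiv:2406.09255, 2024.

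[KA16] M. Khosla and A. Anand, *A faster algorithm for cuckoo insertion and bipartite matching in large graphs*, arXiv:1611.07786, 2016.

[LM11] V. E. Levit and E. Mandrescu, *A set and collection lemma*, arXiv:1101.4564, 2011.

[PR04] R. Pagh and F. F. Rodler, *Cuckoo hashing*, J. Algorithms, 51 (2004), pp. 122–144.

[Rad67] R. Rado, *Note on the transfinite case of Hall's theorem on representatives*, J. London Math. Soc., 42 (1967), pp. 321–324.

[Riz00] R. Rizzi, *A short proof of König's matching theorem*, J. Graph Theory, 33 (2000), pp. 138–139.

[Seb26] A. Sebő, *Matchings: source, goal and faithful companion*, arXiv:2602.03966, 2026.
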